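# Multipath Determines the Radio Map: Identifiability from Three RSS Sensors without Location Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Methods that build a received signal strength (RSS) map without location labels usually draw their geometric information from a mobility model, a floor plan, or a path loss law. This paper proves that multipath interference alone fixes the geometry. The number of paths, their virtual anchors, and their position-dependent gains are unknown, and the gains may be arbitrary algebraic functions. If three sensors each receive three paths in a nondegenerate arrangement, the unordered set of RSS vectors from any planar patch determines the radio map and almost every measurement position, up to a rigid motion. Four sensors suffice in three dimensions, and neither number of sensors can be lowered. For a model with $m$ parameters, $m+1$ generic samples give global uniqueness. For three sensors and spherical waves, this is within one sample of optimal. Finally, for noisy data from an unknown route through regions with unknown boundaries, a spherical-wave map is estimated from $N$ samples at the rate $N^{-1/2}$, the same rate as with labels.

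**Index Terms**—Radio map, blind calibration, identifiability, multipath, channel charting, Ax–Schanuel theorem.

## I. Introduction

A radio map assigns to each position the vector of RSS values seen by a set of sensors. RSS vectors are cheap to collect, but the positions at which they were taken are not. It is therefore natural to ask whether the positions can be deduced from the RSS values themselves.

Earlier approaches fall into three groups. The first relies on the motion of the device. Xing and Chen [1] recovered a region-level map from a route that visits each region once, and the work [4] refined region labels to coordinates using a floor plan, a path loss law, and a mobility prior. Channel charting [5], [6] embeds channel measurements in the plane using feature distances or timestamps, and its identifiability has been studied for line-of-sight antenna arrays [7]. The second group uses richer measurements of the multipath. It locates virtual anchors from resolved path delays [8], [9], for which uniqueness results exist [10], [11], or it measures displacement from the decorrelation of the channel [12]. The third group studies scalar fields sampled at unknown locations, where uniqueness requires constraints on the locations [13], [14].

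The closest theoretical results are in [2], [3]. The work [2] asks whether location recovery from unlabeled channel data can be guaranteed at all. Both works derive Cramér–Rao bounds for straight-line motion at constant speed, and these bounds vanish when the access points cover an unbounded region. General mobility is left open in [3]. To the best of our knowledge, no earlier result shows that power measurements alone identify the map when neither the motion nor the path loss law is constrained.

This paper starts from a remark in [1]: as a device moves in a region, its RSS vector moves on a two-dimensional surface. In [1], the surface is approximated by an affine subspace and multipath is treated as noise. We keep the multipath and show that the surface then determines its own physical coordinates. Two difficulties must be overcome:

- **How can a surface determine its parametrization?** Warping the floor leaves the set of RSS vectors unchanged. We must show that no nonrigid warp of a multipath map is again a multipath map, however many paths the second map has.
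- **How can this be used with finite and noisy data?** Every sample adds an unknown position, and the region that produced it is also unknown.

For the first difficulty, we use Ax's theorem on the transcendence of exponentials [15] to show that the warp is algebraic and preserves path length differences. An argument on square roots then shows that it is rigid. For the second, we combine this rigidity with a dimension count and an infinitesimal version of the same result. Several ingredients are borrowed. Comparing two exponential fields by transcendence degree is standard in model theory [16]. The reduction of multilateration to one quadratic equation goes back to [17]. The dimension count is in the spirit of [18], and one-step estimation is classical [19].

The contributions are as follows:

- We prove that $d+1$ RSS sensors identify the radio map and the positions in dimension $d\in\{2,3\}$, up to a rigid motion. No sample order, mobility model, floor plan, sensor position, or path count is used. Known sensor positions remove the rigid motion.
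- We prove that $m+1$ generic samples suffice in any analytic model with $m$ parameters, and that so many samples cannot be fitted jointly if they come from regions with different maps. We also show that $d$ sensors are insufficient for every sample size.
- For noisy sequential data, we construct a label-free estimator of a spherical-wave map that is asymptotically normal at the rate $N^{-1/2}$.

Section II describes the model. Section III proves identifiability, and Section IV treats finite and noisy data. Section V concludes. The longer proofs are in the appendices.

## II. System Model

### A. Multipath Model for the Radio Map

A device at $p\in\mathbb R^d$ is observed by $D$ sensors. We take $d=2$ for motion at a fixed height and $d=3$ otherwise. Each propagation path is described by an *anchor* $a=(s_a,h_a)\in\mathbb R^d\times[0,\infty)$, with *range*

$$r_a(p)=\big(\|p-s_a\|^2+h_a^2\big)^{1/2}.$$

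An anchor may be a sensor, a mirror image of a sensor, or a point scatterer. For $d=2$, the number $h_a$ is its vertical distance from the plane of motion. For $d=3$, physical anchors have $h_a=0$. A *rigid motion* is any isometry $g$ of $\mathbb R^d$, and it acts on anchors by $ga=(gs_a,h_a)$.

Consider a region in which the set of visible paths does not change, called a propagation patch in [3]. At wavenumber $\kappa$, sensor $j$ receives the power

$$P_j(p)=\Big|\sum_{a\in\mathcal A_j}c_{ja}(p)\,e^{\mathrm i\kappa r_a(p)}\Big|^2, \tag{1}$$

where $\mathcal A_j$ is its set of anchors and $c_{ja}$ are the path gains.

We work with a larger class that also contains wideband measurements. Call a function on a connected open set *algebraic* if it is a quotient of complex-valued real-analytic functions and is algebraic over the field $\mathbb C(p)$ of rational functions.

**Definition 1** (Multipath Map). Fix $\kappa>0$. A *multipath map* on a connected open set $\Omega\subset\mathbb R^d$ is a real-analytic map $P:\Omega\to\mathbb R^D$, together with finite nonempty anchor sets $\mathcal A_1,\dots,\mathcal A_D$ whose ranges are positive on $\Omega$, such that

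$$P_j=A_j+\sum_{\substack{a,a'\in\mathcal A_j\\ a\ne a'}}\ \sum_{\nu\in\mathcal K}A_{jaa'\nu}\,e^{\mathrm i\nu(r_a-r_{a'})}. \tag{2}$$

Here $\mathcal K\subset(0,\kappa]$ is finite and contains $\kappa$, all coefficients are algebraic, and no $A_{jaa'\kappa}$ is identically zero. The functions $\nu(r_a-r_{a'})$ are the *phases* of $P_j$.

Only $D$ and $\kappa$ are assumed known.

*Remark 1* (Scope of the Model): Definition 1 contains (1) for all nonzero analytic algebraic gains. These include path loss with any rational exponent, Fresnel coefficients, antenna patterns given by finitely many spherical harmonics, and polynomial shadowing of any degree. It also contains the sum of (1) over subcarriers. It contains the integral of (1) over a band $[\kappa_0,\kappa]$ as well, because integration only introduces the algebraic factors $1/(r_a-r_{a'})$.

An anchor is *private* to sensor $j$ if it lies in $\mathcal A_j$ and in no other anchor set.

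**Assumption 1.** We have $D\ge d+1$, and every sensor has $d+1$ private anchors whose positions $s_a$ are affinely independent.

We fix one such set for each sensor and call it the *private simplex* of that sensor. In the plane, the direct path and the reflections from two nonparallel walls form a private simplex, provided that the sensor is off the walls and no other sensor shares these anchors. Any number of further paths is allowed. Assumption 1 is imposed only on the true map, never on a competing explanation of the data.

### B. Sensor Positions and the Coordinate Frame

RSS data cannot reveal a rigid motion of the whole environment. To fix the frame we may use known sensor positions $z_1,\dots,z_D$, regarded as anchors. Call a pair $(P,p)$ *admissible* if, for each $j$, the anchor $z_j$ belongs to $\mathcal A_j$ and minimizes $r_a(p)$ over $a\in\mathcal A_j$. Call it *strictly admissible* if each minimizer is unique. For specular reflections, this says that a direct path is present, however weak, and is the shortest path.

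**Assumption 2.** The sensor positions are known, the points $s_{z_j}$ affinely span $\mathbb R^d$, and the true map is strictly admissible at the true measurement positions.

### C. Parametric Families

Finitely many samples can always be interpolated by gains of high degree, so finite-sample results require a model of bounded size. An *$m$-parameter family* is a collection of multipath maps $P_\theta$ indexed by an open set $\Theta\subset\mathbb R^m$. Each $P_\theta$ is defined on the set $\Omega_\theta$ where all its ranges are positive, which is the complement of a finite set. We require $\{(\theta,p):p\in\Omega_\theta\}$ to be open and $P_\theta(p)$ to be jointly analytic on it.

The main example is the *spherical-wave family*

$$P_{\theta,j}(p)=\Big|\sum_{a\in\mathcal A_j}c_{ja}\frac{e^{\mathrm i\kappa r_a(p)}}{r_a(p)}\Big|^2 . \tag{3}$$

Sensor $j$ has $L_j$ distinct anchors. One of them is $z_j$, with an unknown gain $c_{jz_j}>0$. Each other anchor has three unknown coordinates (with $h_a>0$ if $d=2$ and $h_a=0$ if $d=3$) and an unknown nonzero complex gain. Thus $m=\sum_j(5L_j-4)$. Statements about $\theta$ in this family are understood up to reordering the paths of each sensor.

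## III. Identifiability from the RSS Surface

### A. Rigidity of the RSS Surface

Let $P'$ be a second multipath map, with domain $\Omega'$ and anchor sets $\mathcal A'_j$. Its path counts, gains, and set $\mathcal K$ may differ from those of $P$.

**Proposition 1** (Local Rigidity). *Let $P$ satisfy Assumption 1. Let $U\subset\Omega$ be an open ball, and let $\varphi:U\to\Omega'$ be an analytic diffeomorphism onto its image with $P'\circ\varphi=P$. Then $\varphi$ is the restriction of a rigid motion $g$, and $\mathcal A'_j=g\mathcal A_j$ for all $j$.*

*Proof:* See Appendix B. ∎

Thus, every nonrigid warp takes $P$ out of the class of multipath maps. A first consequence is that the RSS vectors do fill a $d$-dimensional surface.

**Lemma 1** (Full Rank). *Under Assumption 1, the Jacobian $\partial_pP$ has rank $d$ on an open set of full measure in $\Omega$.*

*Proof:* By analyticity, it suffices to find one point of rank $d$. If there is none, the constant rank theorem gives local analytic coordinates $u$, centered at a point of maximal rank, in which $P$ does not depend on $u_d$. Halving $u_d$ preserves $P$. This map has the eigenvalue $1/2$ at a fixed point, so it is not rigid. This contradicts Proposition 1 with $P'=P$. ∎

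### B. Recovery of the Map and the Positions

We say that a rigid motion $g$ *carries $P$ to $P'$ at $p$* if $\mathcal A'_j=g\mathcal A_j$ for all $j$ and $P'\circ g=P$ near $p$. The identity then extends analytically to the connected component of $\Omega\cap g^{-1}\Omega'$ containing $p$. For members of a parametric family it holds on the whole domain, and we omit "at $p$".

**Theorem 1** (Identifiability). *Let $P$ satisfy Assumption 1, and let $P'$ be any multipath map. There is a null set $E\subset\Omega$ with the following property. If $p\in\Omega\setminus E$ and $q\in\Omega'$ satisfy*

$$P'(q)=P(p),$$

*then $q=gp$ for a rigid motion $g$ that carries $P$ to $P'$ at $p$.*

*Proof:* See Appendix C. ∎

Suppose that a multipath map reproduces the RSS vectors from a set of positions of positive measure, however small. By Theorem 1, it has the true anchors, agrees there with the true map, and assigns almost every vector to its true position, up to a rigid motion. The motion is unique unless the sets $\mathcal A_j$ have a common symmetry. No continuity is required of the assignment of positions to vectors.

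**Corollary 1** (Physical Coordinates). *In Theorem 1, suppose that Assumption 2 holds at $p$ and that $(P',q)$ is admissible. Then $g$ is the identity, so $q=p$.*

*Proof:* The anchor $g^{-1}z_j\in\mathcal A_j$ minimizes the range at $p$, so it equals $z_j$. Hence $g$ fixes an affinely spanning set. ∎

Corollary 1 applies to every pair of a true region and a fitted region. It therefore places all regions in one physical frame, which in this model solves the region matching problem of [1] without a floor plan.

*Remark 2* (Need for Multipath): If each sensor has a single path, then (2) allows $P$ to be any analytic algebraic map. Composing $P$ with a polynomial shear such as $(p_1,p_2)\mapsto(p_1,p_2+p_1^2)$ gives another such map with the same RSS vectors. With unknown gains, some interference is therefore necessary.

## IV. Recovery from Finite and Noisy Data

### A. Clustering and Localization from Finitely Many Samples

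Suppose that there are $K$ regions with maps $P^{(1)},\dots,P^{(K)}$. Sample $i$ is taken at $p_i$ in region $k_i$, and neither $p_i$ nor $k_i$ is observed.

**Theorem 2** (Finite Samples). *Let $P^{(1)},\dots,P^{(K)}$ belong to an $m$-parameter family and satisfy Assumption 1. Fix $k_1,\dots,k_N$. For almost every $(p_1,\dots,p_N)$, the following holds simultaneously for all $\theta\in\Theta$ and all $\mathcal I\subset\{1,\dots,N\}$ with $|\mathcal I|\ge m+1$. If points $q_i$ satisfy*

$$P_\theta(q_i)=P^{(k_i)}(p_i)\qquad\text{for all } i\in\mathcal I, \tag{4}$$

*then for each $i\in\mathcal I$ there is a rigid motion $g_i$ that carries $P^{(k_i)}$ to $P_\theta$ and satisfies $q_i=g_ip_i$. If Assumption 2 holds and the pairs $(P_\theta,q_i)$ are admissible, then $P_\theta=P^{(k_i)}$ and $q_i=p_i$ for all $i\in\mathcal I$.*

*Proof:* See Appendix D. ∎

Hence, in any exact admissible fit, a cluster with more than $m$ samples cannot mix regions with different maps, and all of its samples are correctly located. The samples may be shuffled, and regions may be revisited.

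**Proposition 2** (Necessary Number of Sensors and Samples). *In the family (3) with $K=1$, suppose that $(D-d)N<m$. Then almost every $(\theta,p_1,\dots,p_N)$ lies on a manifold of positive dimension on which the data are constant.*

*Proof:* The data depend analytically on $m+dN$ unknowns and have $DN<m+dN$ entries. Near almost every point this map has constant rank, so its level set is a manifold of positive dimension. ∎

Strict admissibility is an open condition, so it does not remove this ambiguity. Therefore $D\le d$ sensors fail for every $N$, and for $D=d+1$ Theorem 2 is within one sample of optimal. For example, three sensors with three paths each give $m=33$. In the plane, 34 generic unlabeled RSS vectors then determine the map and all 34 positions, whereas 32 vectors leave a continuum of solutions.

### B. Stability

From now on we use the family (3), and we write $f_\theta=10\log_{10}P_\theta$ for the map in decibels.

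**Proposition 3** (Infinitesimal Rigidity). *Let $P_\theta$ in (3) satisfy Assumption 1, and let the points $s_{z_j}$ affinely span $\mathbb R^d$. For almost every $(p_1,\dots,p_m)$, the only $\dot\theta\in\mathbb R^m$ with*

$$\partial_\theta P_\theta(p_i)\,\dot\theta\in\operatorname{range}\,\partial_pP_\theta(p_i),\qquad i=1,\dots,m,$$

*is $\dot\theta=0$.*

*Proof:* See Appendix E. ∎

In other words, moving the samples cannot hide a first-order change of the environment. The same statement holds for $f_\theta$ where the powers are positive, since the Jacobians differ by an invertible diagonal factor.

To express prior bounds on the building size and the gains, fix a known compact set $\mathcal C$ of pairs $(\theta,p)$ for which $(P_\theta,p)$ is admissible and all powers are positive.

**Corollary 2** (Lipschitz Stability). *Let $P_\theta$ satisfy Assumption 1, and let $N\ge m+1$. For almost every $(p_1,\dots,p_N)$ that satisfies Assumption 2 and has all $(\theta,p_i)\in\mathcal C$, there is $C<\infty$ such that*

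$$\|\theta'-\theta\|+\max_i\|q_i-p_i\|\le C\max_i\|f_{\theta'}(q_i)-f_\theta(p_i)\|$$

*whenever all $(\theta',q_i)\in\mathcal C$.*

*Proof:* By Theorem 2 and the last paragraph of Appendix D, the right side vanishes only at the truth. By Lemma 1 and Proposition 3, the data map has an injective derivative there, which gives the bound in a neighborhood. Compactness gives it elsewhere. ∎

Small perturbations of any origin, such as quantization or weak unmodeled paths, therefore cause proportionally small errors.

### C. A Label-Free Estimator for Sequential Data

We now adopt the sequential collection of [1]. A route $\gamma:[0,1]\to\mathbb R^d$ lies in region $k$ during $(\tau_{k-1},\tau_k]$, where $0=\tau_0<\dots<\tau_K=1$. We observe

$$x_i=f_{\theta_k}\big(\gamma(i/N)\big)+\epsilon_i,\qquad \tau_{k-1}<i/N\le\tau_k, \tag{5}$$

with independent noise $\epsilon_i\sim\mathcal N(0,\sigma^2I)$. The noise level is fixed and need not be small. The number $K$ is known, while $\gamma$, $\tau_k$, and $\theta_k$ are unknown.

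**Assumption 3.**

1. The route is Lipschitz with a known constant $v_{\max}$.
2. For $t\in[\tau_{k-1},\tau_k]$, we have $(\theta_k,\gamma(t))\in\mathcal C$, and $\partial_pf_{\theta_k}(\gamma(t))$ has rank $d$.
3. The RSS jumps at each boundary: $f_{\theta_k}(\gamma(\tau_k))\ne f_{\theta_{k+1}}(\gamma(\tau_k))$ for $1\le k<K$.
4. Tuples of positions at distinct rational times in $(\tau_{k-1},\tau_k)$ avoid the null sets of Theorem 2 (with $m+1$ samples) and Proposition 3 for the map $P_{\theta_k}$.

Condition 4 holds almost surely for any random route whose positions at distinct times have joint densities. The estimator does not use the law of the route.

Write $J=\partial_\theta f$ and $G=\partial_pf$, and let $\Pi$ be the orthogonal projector onto $(\operatorname{range}G)^\perp$. Define

$$F_k=\int_{\tau_{k-1}}^{\tau_k}\big(J^{\mathrm T}\Pi J\big)(\theta_k,\gamma(t))\,dt .$$

---

**Algorithm 1:** Label-free radio map estimation

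Set $B=\lceil N^{1/3}\rceil$ and $\eta=(\log N)/B$.

1. For $b=1,\dots,B$, let $\bar x_b$ be the average of the samples with $(b-1)/B<i/N\le b/B$.

2. Find integers $0=\beta_0<\dots<\beta_K=B+1$, parameters $\hat\theta_k$, and positions $\hat p_1,\dots,\hat p_B$ such that $\|\hat p_{b+1}-\hat p_b\|\le v_{\max}/B$ and
$$(\hat\theta_k,\hat p_b)\in\mathcal C,\qquad\|\bar x_b-f_{\hat\theta_k}(\hat p_b)\|\le\eta\qquad\text{for }\beta_{k-1}<b<\beta_k .$$
Let $\hat\gamma$ interpolate the points $(b/B,\hat p_b)$ linearly and be constant on $[0,1/B]$.

3. Let $\mathcal B_k=\{b:\beta_{k-1}+1<b<\beta_k-1\}$, and let $J_b,\Pi_b$ be evaluated at $(\hat\theta_k,\hat p_b)$. Put $\hat F_k=B^{-1}\sum_{b\in\mathcal B_k}J_b^{\mathrm T}\Pi_bJ_b$ and output
$$\tilde\theta_k=\hat\theta_k+\hat F_k^{-1}\,\frac1B\sum_{b\in\mathcal B_k}J_b^{\mathrm T}\Pi_b\big(\bar x_b-f_{\hat\theta_k}(\hat p_b)\big).$$

---

Any measurable choice of solution may be used in Step 2. If there is no solution, or if some $\hat F_k$ is singular, the output is arbitrary.

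**Theorem 3** (Parametric Rate without Labels). *Under Assumptions 1–3, every $F_k$ is positive definite. There is $C<\infty$ such that, with probability tending to one,*

$$\max_{k<K}|\beta_k/B-\tau_k|\le 2N^{-1/3},\qquad \sup_t\|\hat\gamma(t)-\gamma(t)\|\le CN^{-1/3}\log N .$$

*Moreover, for every $k$,*

$$\sqrt N\,(\tilde\theta_k-\theta_k)\ \longrightarrow\ \mathcal N(0,\sigma^2F_k^{-1})\quad\text{in distribution.}$$

*Proof:* See Appendix F. ∎

With exact location labels, the limiting Fisher information per sample for $\theta_k$ is $\sigma^{-2}\int_{\tau_{k-1}}^{\tau_k}J^{\mathrm T}J\,dt$. Labels thus replace $\Pi$ by the identity. They improve the asymptotic covariance of the map estimate, but not its rate.

## V. Conclusion

In a multipath environment, the surface traced by the RSS vector determines the physical coordinates. Three sensors suffice in the plane, even with unknown path counts and unknown algebraic gains. In parametric models, generic samples give global uniqueness once they outnumber the parameters, and noisy sequential data yield a spherical-wave map at the same rate as a labeled survey.

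These results concern what the data determine. They assume a static environment and measurements that retain small-scale fading. The stability constants are not quantified, no efficient solver is claimed for Step 2 of Algorithm 1, and no experiments are reported. An efficient algorithm with explicit constants remains open.

## Appendix A: Algebraic Preliminaries

Fix an open ball $U\subset\mathbb R^d$ on which all ranges under discussion are positive. Let $\mathbb F$ be the field of quotients of complex-valued real-analytic functions on $U$. The common kernel of the $d$ partial derivatives on $\mathbb F$ is $\mathbb C$. Let $\mathbb A\subset\mathbb F$ be the subfield of algebraic functions, so that $\operatorname{trdeg}\mathbb A=d$. Transcendence degrees are over $\mathbb C$ unless indicated otherwise.

We use the following case of [15, Theorem 3].

**Ax's theorem.** *If real-analytic functions $\omega_1,\dots,\omega_n:U\to\mathbb R$ are linearly independent over $\mathbb Q$ modulo constants, then*

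$$\operatorname{trdeg}\mathbb C(\omega_1,\dots,\omega_n,e^{\mathrm i\omega_1},\dots,e^{\mathrm i\omega_n})\ge n+\operatorname{rank}_{\mathbb F}[\nabla\omega_1\ \cdots\ \nabla\omega_n].$$

**Lemma 2** (Square Roots). *Let $\mathbb H\subset\mathbb F$ be a subfield. Let $u_1,\dots,u_n\in\mathbb F^\times$ satisfy $u_l^2\in\mathbb H$ and $\sum_lu_l=0$. Then the terms in each class modulo $\mathbb H^\times$ sum to zero.*

*Proof:* Divide the relation by $u_k$ and take the trace from $\mathbb H(u_1,\dots,u_n)$ to $\mathbb H$. An element outside $\mathbb H$ whose square lies in $\mathbb H$ has trace zero. Only the terms in the class of $u_k$ survive, each multiplied by the degree of the extension. ∎

For a finite set $S$ of anchors, write $r_S=\prod_{a\in S}r_a$, with $r_\emptyset=1$.

**Lemma 3** (Ranges).

*(a) The functions $r_S$, for distinct sets $S$, are linearly independent over $\mathbb C(p)$. The same holds for the functions $1/r_S$.*

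*(b) Let $k\le d$, and let $\omega_l=\sum_a\mu_{la}r_a$, $l=1,\dots,k$, have real coefficients. Suppose that $\det(\mu_{la})_{l\le k,\,a\in S}\neq0$ for a set $S$ of $k$ anchors with affinely independent positions. Then $\nabla\omega_1\wedge\dots\wedge\nabla\omega_k\not\equiv0$. In particular, the $\omega_l$ are algebraically independent.*

*Proof:* (a) The quadratic $r_a^2$ has at most one real zero and $d\ge2$, so it is irreducible in $\mathbb R[p]$. Distinct anchors give nonproportional quadratics. If $r_S\in\mathbb C(p)$, then $r_S\in\mathbb R(p)$ because it is real, and unique factorization forces $S=\emptyset$. Hence the $r_S$ lie in distinct classes modulo $\mathbb C(p)^\times$, and Lemma 2 applies. Finally, $1/r_S$ is a rational multiple of $r_S$.

(b) Since $\nabla r_a=(p-s_a)/r_a$,

$$\nabla\omega_1\wedge\dots\wedge\nabla\omega_k=\sum_{|S'|=k}\frac{\det(\mu_{la})_{a\in S'}}{r_{S'}}\bigwedge_{a\in S'}(p-s_a).$$

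The term $S'=S$ is nonzero off the affine span of the positions in $S$, which is a proper affine subspace. By (a), the terms cannot cancel. ∎

**Lemma 4** (Exponentials). *Let $\omega_1,\dots,\omega_n\in\mathbb A$ be real-valued and analytic.*

*(a) If they are linearly independent over $\mathbb Q$ modulo constants, the $e^{\mathrm i\omega_l}$ are algebraically independent over $\mathbb A$.*

*(b) If no two differ by a constant, the $e^{\mathrm i\omega_l}$ are linearly independent over $\mathbb A$.*

*Proof:* (a) Append coordinate functions to obtain a $\mathbb Q$-basis, modulo constants, of the span of the $\omega_l$ and all coordinates. The enlarged list has Jacobian rank $d$ and lies in a field of transcendence degree $d$. Ax's theorem shows that all its exponentials are algebraically independent over $\mathbb A$.

(b) Modulo constants, the $\omega_l$ generate a free abelian group. The $e^{\mathrm i\omega_l}$ are nonzero constant multiples of distinct Laurent monomials in the exponentials of a basis. Apply (a). ∎

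Let $V$ be the real span of the ranges of a multipath map $P$. By Lemmas 3(a) and 4(b), a finite sum $\sum_{\omega\in V}A_\omega e^{\mathrm i\omega}$ with $A_\omega\in\mathbb A$ determines its coefficients. Write $[\omega]_a$ for the coefficient of $r_a$ in $\omega$. Then

$$\partial_a\Big(\sum_\omega A_\omega e^{\mathrm i\omega}\Big)=\sum_\omega[\omega]_a\,A_\omega e^{\mathrm i\omega}$$

defines a derivation that vanishes on $\mathbb A$ and extends to the field $\mathbb A(e^{\mathrm i\omega}:\omega\in V)$. By (2), if $|\mathcal A_j|\ge2$ and $a$ is private to sensor $j$, then

$$\partial_aP_j\ne0,\qquad \partial_aP_l=0\quad(l\ne j). \tag{6}$$

## Appendix B: Proof of Proposition 1

For an anchor $b$ of $P'$, write $\rho_b=r_b\circ\varphi$. Let $\mathbb A'$ consist of the elements of $\mathbb F$ that are algebraic over $\mathbb C(\varphi)$. Since $\varphi$ is a diffeomorphism, $\operatorname{trdeg}\mathbb A'=d$, and the $\rho_b$ are linearly independent modulo constants.

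### 1. The warp is algebraic

Let $\Lambda\subset V$ be the $\mathbb Q$-span of the phases of $P$. Let $\Lambda'$ be the $\mathbb Q$-span of the phases of $P'$ composed with $\varphi$. Put

$$W=\Lambda\cap(\Lambda'+\mathbb R),$$

and let $n,n',w$ be the dimensions of $\Lambda,\Lambda',W$ over $\mathbb Q$. Define

$$\mathbb E=\mathbb A(e^{\mathrm i\omega}:\omega\in\Lambda),\qquad \mathbb E'=\mathbb A'(e^{\mathrm i\omega}:\omega\in\Lambda'),\qquad \mathbb M=\mathbb E\cap\mathbb E'.$$

Then $\operatorname{trdeg}\mathbb E\le d+n$ and $\operatorname{trdeg}\mathbb E'\le d+n'$.

Modulo constants, $\Lambda+\Lambda'$ has dimension $n+n'-w$. Its gradients have rank $d$, by Lemma 3(b) applied to the range differences of one private simplex. Ax's theorem gives $\operatorname{trdeg}\mathbb E\mathbb E'\ge n+n'-w+d$. Since $\operatorname{trdeg}(\mathbb E\mathbb E'/\mathbb E)\le\operatorname{trdeg}(\mathbb E'/\mathbb M)$, we obtain

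$$\operatorname{trdeg}\mathbb M\le\operatorname{trdeg}\mathbb E+\operatorname{trdeg}\mathbb E'-\operatorname{trdeg}\mathbb E\mathbb E'\le w+d. \tag{7}$$

The field $\mathbb M$ contains $\omega$ and $e^{\mathrm i\omega}$ for every $\omega\in W$. It also contains every $P_j$, because $P_j=P'_j\circ\varphi$.

Let $t=\operatorname{trdeg}\mathbb C(W)$, and suppose that $t<d$. Choose a private anchor $a_j$ of sensor $j$, for $j=1,\dots,d+1$, so that their positions are affinely independent. They can be chosen one at a time, because every private simplex affinely spans $\mathbb R^d$. Put

$$\pi(\omega)=([\omega]_{a_1},\dots,[\omega]_{a_{d+1}})\in\mathbb R^{d+1}.$$

The real span of $\pi(W)$ has dimension at most $t$. Otherwise, Lemma 3(b) with $k=t+1\le d$ would give $t+1$ algebraically independent elements of $W$.

There are therefore $d+1-t$ linearly independent vectors $\lambda\in\mathbb R^{d+1}$ orthogonal to $\pi(W)$. For each of them, the derivation $\sum_j\lambda_j\partial_{a_j}$ vanishes on

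$$\mathbb E_W=\mathbb A(e^{\mathrm i\omega}:\omega\in W)$$

and sends $P_j$ to $\lambda_j\partial_{a_j}P_j$. By (6), the matrix of these values has rank $d+1-t$. The Jacobian criterion gives

$$\operatorname{trdeg}\big(\mathbb E_W(P_1,\dots,P_{d+1})/\mathbb E_W\big)\ge d+1-t.$$

By Lemma 4(a), $\operatorname{trdeg}(\mathbb E_W/\mathbb A)=w$. Thus $\mathbb M$ contains $w+d+1-t$ elements that are algebraically independent over $\mathbb A$, and hence over $\mathbb C(W)\subset\mathbb A$. Since $\mathbb C(W)\subset\mathbb M$, it follows that $\operatorname{trdeg}\mathbb M\ge w+d+1$. This contradicts (7).

So $t=d$. Both $\mathbb A$ and $\mathbb A'$ contain $\mathbb C(W)$ and have transcendence degree $d$. Both therefore equal the algebraic closure of $\mathbb C(W)$ in $\mathbb F$, and $\mathbb A'=\mathbb A$.

### 2. The warp preserves path length differences

All coefficients and phases on both sides of $P_j=P'_j\circ\varphi$ now lie in $\mathbb A$. On each side, the phases are distinct modulo constants. By Lemma 4(b), the phases with nonzero coefficients form the same set modulo constants on both sides. In particular, $|\mathcal A'_j|\ge2$.

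For $P_j$, this set contains all $\kappa(r_a-r_{a'})$ and lies in their convex hull. These points lie on a sphere in the coordinates $[\cdot]_a$, so they are exactly the extreme points of the hull. The same holds for $P'_j\circ\varphi$. Therefore, modulo constants,

$$\{r_a-r_{a'}:a\ne a'\in\mathcal A_j\}=\{\rho_b-\rho_{b'}:b\ne b'\in\mathcal A'_j\}. \tag{8}$$

### 3. The warp has degree at most two over the ranges of one sensor

Let $a_0,\dots,a_d$ now denote the private simplex of sensor 1, and put $\mathbb K=\mathbb C(p)(r_{a_0},\dots,r_{a_d})$. By (8), each $r_{a_l}-r_{a_0}$, $l=1,\dots,d$, corresponds to an ordered pair $(b,b')$.

The difference of any two of these functions is again in (8). Hence any two of the pairs agree in the first entry or in the second entry. Distinct pairs with this property all agree in the same entry. Thus there are anchors $b_0,\dots,b_d$ with

$$\delta_l:=\rho_{b_l}-\rho_{b_0}=\pm(r_{a_l}-r_{a_0})+\text{const}\in\mathbb K,\qquad l=1,\dots,d.$$

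Write $\rho=\rho_{b_0}$. Expanding $\rho_{b_l}^2-\rho^2=\delta_l^2+2\delta_l\rho$ shows that $(\varphi,\rho)\in\mathbb F^{d+1}$ solves the following system, whose coefficients lie in $\mathbb K$:

$$\begin{aligned}(s_{b_l}-s_{b_0})^{\mathrm T}\varphi+\delta_l\rho&=\text{const}-\delta_l^2/2,\qquad l=1,\dots,d,\\ \tfrac12\big(\rho^2-\|\varphi-s_{b_0}\|^2-h_{b_0}^2\big)&=0.\end{aligned}\tag{9}$$

Form the Jacobian of (9) with respect to $(\varphi,\rho)$, and add its last row to each other row. The rows become

$$(s_{b_l}-\varphi,\ \rho_{b_l})=\rho_{b_l}\cdot\big(-(\nabla r_{b_l})\circ\varphi,\ 1\big),\qquad l=0,\dots,d.$$

The determinant is therefore

$$\pm\Big(\prod_{l=0}^d\rho_{b_l}\Big)\frac{\det[\nabla\delta_1\ \cdots\ \nabla\delta_d]}{\det\partial_p\varphi},$$

which is nonzero by Lemma 3(b). So the $d$ linear equations in (9) define a line over $\mathbb K$. On this line, the last equation is a polynomial of degree at most two whose derivative at the solution is nonzero. Hence

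$$[\mathbb K(\varphi):\mathbb K]\le2. \tag{10}$$

### 4. The warp is rigid

Put $\mathbb H=\mathbb C(p,\varphi)$. Suppose that $\mathbb H$ contains both $r_{S_2}$ and $r_{S_3}$, where $S_2$ and $S_3$ are nonempty subsets of the private simplices of sensors 2 and 3. By Lemma 3(a), the elements $1,r_{S_2},r_{S_3},r_{S_2}r_{S_3}$ of $\mathbb K(\varphi)$ are linearly independent over $\mathbb K$. This contradicts (10). So one of these two sensors has a private simplex $S$ such that no nonempty product of its distinct ranges lies in $\mathbb H$.

Take distinct $a,a'\in S$. By (8), there are anchors $b,b'$ and a constant $C_0$ with

$$r_a-r_{a'}-\rho_b+\rho_{b'}+C_0=0.$$

The square of every term lies in $\mathbb H$, and $r_a,r_{a'},1$ lie in three different classes modulo $\mathbb H^\times$. By Lemma 2, the classes of $r_a$ and of $r_{a'}$ each contain exactly one of $-\rho_b$ and $\rho_{b'}$. Thus $r_a=\rho_b$ or $r_a=-\rho_{b'}$. Ranges are positive, so the first case holds.

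For every $a\in S$ we have therefore found an anchor $b(a)$ with

$$\|p-s_a\|^2+h_a^2=\|\varphi-s_{b(a)}\|^2+h_{b(a)}^2 . \tag{11}$$

Subtract one of these equations from the others. Since the $s_a$ affinely span $\mathbb R^d$, this gives $p=R\varphi+u$ for a constant real matrix $R$ and vector $u$. The set $\varphi(U)$ is open, so comparing quadratic terms in (11) gives $R^{\mathrm T}R=I$. Hence $\varphi$ is a rigid motion $g$.

Now $\rho_b=r_{g^{-1}b}$. Equation (8) and Lemma 3(a) give $g^{-1}\mathcal A'_j=\mathcal A_j$ for every $j$. ∎

## Appendix C: Proof of Theorem 1

We use the o-minimal structure $\mathbb R_{\mathrm{an}}$ [20]. Its *definable* sets are built from polynomials and from analytic functions restricted to compact boxes, using equations, inequalities, Boolean operations, and projections. We need three standard facts.

- **(F1)** A definable subset of $\mathbb R^n$ either has nonempty interior, or has dimension less than $n$ and measure zero.
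- **(F2)** If the projection of a definable set $Z\subset\mathbb R^d\times\mathbb R^d$ to the first factor has nonempty interior, then $Z$ contains the graph of an analytic map on an open ball.
- **(F3)** In a definable family, the parameters whose fibers have dimension at most $k$ form a definable set. If that set lies in $\mathbb R^m$, the part of the family over it has dimension at most $m+k$. Dimensions add under products and do not increase under projections.

Let $\mathcal G$ be the set of rigid motions $g$ with $\mathcal A'_j=g\mathcal A_j$ for all $j$. It is finite, because the positions in $\mathcal A_1$ affinely span $\mathbb R^d$. Fix open boxes $Q,Q'$ with compact closures in $\Omega,\Omega'$. Let $\mathcal G_0$ consist of the $g\in\mathcal G$ with $P'\circ g=P$ on the convex set $Q\cap g^{-1}Q'$. The set

$$Z=\{(p,q)\in Q\times Q':P'(q)=P(p),\ q\ne gp\text{ for all }g\in\mathcal G_0\}$$

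is definable.

Suppose that its projection to $Q$ has positive measure. By (F1) and (F2), $Z$ contains the graph of an analytic map $\varphi$ on a ball, and $P'\circ\varphi=P$ there. By Lemma 1 and the chain rule, $\varphi$ is a diffeomorphism on a smaller ball. By Proposition 1, it agrees there with some $g\in\mathcal G$. Analytic continuation gives $g\in\mathcal G_0$, which contradicts the definition of $Z$.

So the projection is null. Let $E$ be the union of these projections over the countably many pairs of boxes with rational vertices. If $p\notin E$ and $P'(q)=P(p)$, choose such boxes around $p$ and $q$. Then $(p,q)\notin Z$, so $q=gp$ for some $g\in\mathcal G_0$. This $g$ carries $P$ to $P'$ at $p$. ∎

## Appendix D: Proof of Theorem 2

Fix $\mathcal I$ with $n=|\mathcal I|>m$. Fix rational open boxes $T$ in parameter space and $Q_i,Q'_i\subset\mathbb R^d$, $i\in\mathcal I$, such that $P^{(k_i)}$ is analytic near $\overline{Q_i}$ and the family is analytic near $\overline T\times\overline{Q'_i}$. For $\theta\in T$, put

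$$X_i(\theta)=\{p\in Q_i:P^{(k_i)}(p)=P_\theta(q)\text{ for some }q\in Q'_i\}.$$

Let $T_0$ consist of the $\theta\in T$ with $\dim X_i(\theta)\le d-1$ for all $i\in\mathcal I$. By (F3), the set

$$\{(\theta,(p_i)_{i\in\mathcal I}):\theta\in T_0,\ p_i\in X_i(\theta)\text{ for all }i\in\mathcal I\}$$

is definable and has dimension at most $m+n(d-1)<nd$. Its projection to $\mathbb R^{nd}$ is therefore null.

Exclude these null sets for all choices of $\mathcal I$ and of the boxes. Also exclude every tuple in which some $p_i$ lies in the exceptional set of Theorem 1 for one of the finitely many pairs $(P^{(k_i)},P^{(k)})$. Almost every tuple remains.

Suppose that (4) holds for a remaining tuple. Choose boxes around $\theta$, the $p_i$, and the $q_i$. Then $\theta\notin T_0$, so some $X_{i_0}(\theta)$ has positive measure. By Theorem 1, a rigid motion $g$ carries $P^{(k)}$ to $P_\theta$, where $k=k_{i_0}$. Since $g$ matches the anchors, it matches the two connected domains, and $P_\theta\circ g=P^{(k)}$ throughout.

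Equation (4) now reads $P^{(k)}(g^{-1}q_i)=P^{(k_i)}(p_i)$ for all $i\in\mathcal I$. By the second exclusion, $g^{-1}q_i=g'_ip_i$ for a rigid motion $g'_i$ that carries $P^{(k_i)}$ to $P^{(k)}$. Take $g_i=gg'_i$. The admissible case follows as in Corollary 1. ∎

For later use, we note that in the family (3) with all $L_j\ge3$, the map and its anchors determine $\theta$. By Lemma 4(b), they determine $c_{ja}\bar c_{ja'}$ for all $a\ne a'$. The three products among any three anchors determine the three moduli. Then $c_{jz_j}>0$ determines all the gains.

## Appendix E: Proof of Proposition 3

For $\dot\theta\in\mathbb R^m$, let a dot denote differentiation in the direction $\dot\theta$. It suffices to prove the following claim:

> If $\dot P(p)\in\operatorname{range}\partial_pP(p)$ on a set of positive measure, then $\dot\theta=0$.

Indeed, the directions compatible with $p_1,\dots,p_i$ form a linear subspace. If it is nonzero, the claim shows that its dimension drops for almost every $p_{i+1}$. By Fubini's theorem, it is zero after $m$ points for almost every tuple.

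For each sensor, write $P_j=\sum_{a,a'\in\mathcal A_j}T_{aa'}$, where

$$T_{aa'}=c_a\bar c_{a'}\,\frac{e^{\mathrm i\kappa(r_a-r_{a'})}}{r_ar_{a'}}$$

and the index $j$ is suppressed. We work on a ball, as in Appendix A.

### 1. The gradients of $P_2,\dots,P_{d+1}$ are independent

For $j=2,\dots,d+1$, choose distinct private anchors $a_j,a'_j$ of sensor $j$, with the points $s_{a_j}$ affinely independent. Because these anchors are private, the only term of $\nabla P_2\wedge\dots\wedge\nabla P_{d+1}$ with phase $\kappa\sum_j(r_{a_j}-r_{a'_j})$ is

$$\prod_jT_{a_ja'_j}\cdot\bigwedge_j\Big(\mathrm i\kappa\nabla(r_{a_j}-r_{a'_j})-\nabla\log(r_{a_j}r_{a'_j})\Big).$$

The logarithmic gradients are rational. In the last wedge product, the coefficient of $1/\prod_jr_{a_j}$ is thus $(\mathrm i\kappa)^d\bigwedge_j(p-s_{a_j})\not\equiv0$. By Lemmas 3(a) and 4(b), $\nabla P_2\wedge\dots\wedge\nabla P_{d+1}\not\equiv0$. Shrink the ball so that it vanishes nowhere.

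### 2. The compensating motion is rigid

Under the hypothesis of the claim, all minors of order $d+1$ of $[\partial_pP,\ \dot P]$ vanish on a set of positive measure, and hence identically. So there is a real analytic vector field $v$ on the ball with $\dot P_j=v^{\mathrm T}\nabla P_j$ for all $j$.

Let $S$ be the private simplex of sensor 1. Cramer's rule expresses $v$ through $\dot P_j$ and $\nabla P_j$, $j=2,\dots,d+1$. These are sums of exponentials with algebraic coefficients whose phases involve no anchor of $S$. Therefore $\partial_av=0$ for all $a\in S$.

Put $\mathcal Du=\dot u-v^{\mathrm T}\nabla u$, and write $\dot c_a/c_a=\alpha_a+\mathrm i\psi_a$ with $\alpha_a,\psi_a\in\mathbb R$. Then

$$\frac{\mathcal DT_{aa'}}{T_{aa'}}=\Big(\alpha_a+\alpha_{a'}-\frac{\mathcal Dr_a}{r_a}-\frac{\mathcal Dr_{a'}}{r_{a'}}\Big)+\mathrm i\Big(\psi_a-\psi_{a'}+\kappa(\mathcal Dr_a-\mathcal Dr_{a'})\Big). \tag{12}$$

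This ratio lies in $\mathbb A(v)$. For sensor 1 and $e\in S$, it follows that

$$\partial_e(\mathcal DT_{aa'})=\kappa\,(\mathbb 1\{e=a\}-\mathbb 1\{e=a'\})\,\mathcal DT_{aa'}.$$

For distinct $a,a'\in S$, no other ordered pair has the same list of eigenvalues over $e\in S$. Since $\sum_{a,a'}\mathcal DT_{aa'}=\mathcal DP_1=0$, we conclude that $\mathcal DT_{aa'}=0$ for all distinct $a,a'\in S$.

Now consider any set of at least three anchors of one sensor on which $\mathcal DT_{aa'}=0$ for all distinct pairs. By the real part of (12), the functions $\alpha_a-\mathcal Dr_a/r_a$ have vanishing pairwise sums, so $\mathcal Dr_a=\alpha_ar_a$. The imaginary part becomes

$$\psi_a-\psi_{a'}+\kappa(\alpha_ar_a-\alpha_{a'}r_{a'})=0.$$

By Lemma 3(a), on this set of anchors,

$$\alpha_a=0,\qquad\psi_a=\psi_{a'},\qquad r_a\mathcal Dr_a=h_a\dot h_a-(p-s_a)^{\mathrm T}(\dot s_a+v)=0. \tag{13}$$

Apply (13) to $S$. Then $(p-s_a)^{\mathrm T}v$ is affine in $p$ for each $a\in S$. Taking differences over the simplex shows that $v=Mp+u$ for a constant matrix $M$ and vector $u$. The quadratic part of (13) gives $M^{\mathrm T}=-M$.

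### 3. All variations vanish

Since $v$ is now algebraic, Lemma 4(b) applied to $\mathcal DP_j=0$ gives $\mathcal DT_{aa'}=0$ for all distinct anchors of every sensor. So (13) holds on every $\mathcal A_j$.

The anchor $z_j$ does not vary, so (13) gives $(p-s_{z_j})^{\mathrm T}v(p)\equiv0$. As $M$ is antisymmetric, this means $Ms_{z_j}+u=0$. The points $s_{z_j}$ affinely span $\mathbb R^d$, and hence $v=0$.

Equation (13) now gives $\dot s_a=0$ and $h_a\dot h_a=0$. Every $h_a$ that is a parameter is positive, so no anchor varies. Finally, $\psi_{z_j}=0$ because $c_{jz_j}$ is real, so (13) shows that no gain varies. Thus $\dot\theta=0$. ∎

## Appendix F: Proof of Theorem 3

If $u^{\mathrm T}F_ku=0$, then continuity gives $\Pi Ju=0$ along the whole $k$th segment. Proposition 3, applied at $m$ rational times, gives $u=0$. Hence $F_k$ is positive definite.

Write $p_b=\gamma(b/B)$. Put $\beta^*_k=\lceil\tau_kB\rceil$ for $0\le k<K$, and $\beta^*_K=B+1$. Let $\bar\epsilon_b$ be the average noise in block $b$. Each block has $(1+o(1))N/B$ samples, and $N/B\sim B^2$. By the Gaussian tail bound and a union bound, the event $\max_b\|\bar\epsilon_b\|\le\eta/2$ has probability tending to one. We work on this event, with $N$ large.

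The function $f_{\theta_k}\circ\gamma$ is Lipschitz on the $k$th segment. Therefore $\|\bar x_b-f_{\theta_k}(p_b)\|\le\eta$ for $\beta^*_{k-1}<b<\beta^*_k$. So the truth is feasible in Step 2, and every feasible solution satisfies

$$\|f_{\hat\theta_l}(\hat p_b)-f_{\theta_k}(p_b)\|\le2\eta\qquad\text{if }\beta_{l-1}<b<\beta_l\text{ and }\beta^*_{k-1}<b<\beta^*_k. \tag{14}$$

### 1. Consistency

Take any sequence of feasible solutions satisfying (14), with $N\to\infty$. By compactness of $\mathcal C$ and the Arzelà–Ascoli theorem, a subsequence has limits $\beta_l/B\to\tau'_l$, $\hat\theta_l\to\theta'_l$, and $\hat\gamma\to\gamma'$ uniformly. On every nonempty intersection $(\tau'_{l-1},\tau'_l)\cap(\tau_{k-1},\tau_k)$, (14) gives

$$f_{\theta'_l}(\gamma'(t))=f_{\theta_k}(\gamma(t)),\qquad(\theta'_l,\gamma'(t))\in\mathcal C.$$

Apply Theorem 2 to any $m+1$ rational times in this interval. It gives $\theta'_l=\theta_k$ and $\gamma'=\gamma$ at those times. By continuity, $\gamma'=\gamma$ on $[0,1]$.

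Consecutive true maps differ, so no interval $(\tau'_{l-1},\tau'_l)$ contains a true boundary. There are $K-1$ distinct true boundaries, and therefore $\tau'_k=\tau_k$ and $\theta'_k=\theta_k$ for all $k$. Since the sequence was arbitrary, all feasible solutions converge to the truth, uniformly on the noise event.

Suppose that $|\beta_k-\beta_k^*|\ge2$ along a subsequence. A block strictly between these two indices is assigned to the wrong side of $\tau_k$, and its time tends to $\tau_k$. Passing to the limit in (14) gives $f_{\theta_k}(\gamma(\tau_k))=f_{\theta_{k+1}}(\gamma(\tau_k))$, contrary to Assumption 3. Hence $|\beta_k-\beta^*_k|\le1$ for large $N$, which proves the bound on the boundaries. It also shows that the blocks in $\mathcal B_k$ lie in the $k$th true segment, and that the Riemann sum $\hat F_k$ converges to $F_k$.

### 2. Rate of the initial estimate

Below, $C$ denotes constants independent of $N$. For $b\in\mathcal B_k$, put $\Delta=\theta_k-\hat\theta_k$, $\xi_b=p_b-\hat p_b$, and $G_b=G(\hat\theta_k,\hat p_b)$. Taylor's theorem and (14) give

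$$\|J_b\Delta+G_b\xi_b\|\le2\eta+C(\|\Delta\|^2+\|\xi_b\|^2). \tag{15}$$

Both $\Delta$ and $\max_b\|\xi_b\|$ tend to zero, and the smallest singular value of $G_b$ is bounded below. Thus (15) gives $\|\xi_b\|\le C(\eta+\|\Delta\|)$. Applying $\Pi_b$ inside the norm in (15) then gives $\|\Pi_bJ_b\Delta\|\le C(\eta+\|\Delta\|^2)$. Squaring and summing over $b$ yields

$$\Delta^{\mathrm T}\hat F_k\Delta\le C(\eta+\|\Delta\|^2)^2.$$

Since $\hat F_k\to F_k\succ0$, we obtain $\|\Delta\|\le C\eta$ and $\|\xi_b\|\le C\eta$. Only a bounded number of blocks lie outside $\bigcup_k\mathcal B_k$, and both routes are Lipschitz. Hence $\sup_t\|\hat\gamma(t)-\gamma(t)\|\le C\eta$, which is the bound on the route.

### 3. The one-step correction

For each sample $i$ in a block $b\in\mathcal B_k$,

$$f_{\theta_k}(\gamma(i/N))=f_{\hat\theta_k}(\hat p_b)+J_b\Delta+G_b\big(\gamma(i/N)-\hat p_b\big)+O(\eta^2),$$

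uniformly in $i$ and $b$. Average over the block and use $\Pi_bG_b=0$. Substituting into Step 3 gives

$$\tilde\theta_k-\theta_k=\hat F_k^{-1}\frac1B\sum_{b\in\mathcal B_k}J_b^{\mathrm T}\Pi_b\bar\epsilon_b+O(\eta^2).$$

The matrix $J^{\mathrm T}\Pi$ is smooth near the true route, because $G$ has full rank there. Evaluating it at $(\theta_k,p_b)$ instead of $(\hat\theta_k,\hat p_b)$ changes each summand by $O(\eta^2)$. Replacing $\mathcal B_k$ by $\{b:\beta^*_{k-1}<b<\beta^*_k\}$ changes the normalized sum by $O(\eta/B)=O(\eta^2)$. Therefore

$$\tilde\theta_k-\theta_k=\hat F_k^{-1}Z_N+O(\eta^2),\qquad Z_N=\frac1B\sum_{\beta^*_{k-1}<b<\beta^*_k}(J^{\mathrm T}\Pi)(\theta_k,p_b)\,\bar\epsilon_b .$$

The coefficients in $Z_N$ are deterministic. So $Z_N$ is a centered Gaussian vector, and $N\operatorname{Cov}(Z_N)\to\sigma^2F_k$. Also, $\sqrt N\eta^2=O(N^{-1/6}\log^2N)\to0$. The expansion holds with probability tending to one, and Slutsky's lemma gives the limit $\mathcal N(0,\sigma^2F_k^{-1})$. ∎
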